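# Exact limits to the monotonicity of confirmation measures defined in the whole domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many confirmation measures are obtained by normalizing the quantity $ad-bc$ of a contingency table. Greco, Słowiński and Szczęch asked whether the denominator can be nowhere null while the measure is monotonic in all four cells. For continuous denominators and measures depending only on proportions, the answer is negative, and we determine exactly how closely the two requirements can be reconciled. We scale a measure to equal 1 when $b=c=0$ and $a=d$. Its defect is the least $\delta$ such that adding one object to $n$ objects never moves the measure in the wrong direction by more than $\delta/n$. For rational normalizations of degree at most $k\ge2$ with a nowhere null denominator, the infimum of the defect is exactly $1/(4\lfloor k/2\rfloor)$, and it is not attained. For arbitrary continuous denominators and $0<\delta\le1/4$, we find exactly how far from zero a denominator can stay if the defect is at most $\delta$; this margin is exponentially small in $1/\delta$. The degree bound rests on a sharp inequality for real rational functions.

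**Keywords:** Rule interestingness measures, Bayesian confirmation, Monotonicity, Lower bounds, Rational functions

## 1. Introduction

A confirmation measure tells how strongly the premise of a rule supports its conclusion. Suppose that we evaluate the rule "if fever, then flu", and that one more patient with both fever and flu is recorded. We expect that the value of the rule does not fall. We also expect the formula to return a value for every dataset. This article is about the conflict between these two expectations.

The first expectation is part of the property of monotonicity M, proposed in [6]. Greco, Słowiński and Szczęch [7, Section 3.3] examined it for normalizations of $ad-bc$ that depend only on proportions. They noted that the indices of Pearson and Yule are monotonic but sometimes undefined. Michael's coefficient and Carnap's measure are always defined, but not monotonic. They left open whether some normalization has both advantages.

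Later axiomatic studies set the troublesome tables aside. Gösgens et al. [5] constructed a family of monotonic normalizations, some with a denominator that vanishes only when all objects fall into one cell. Their monotonicity axiom exempts tables with an empty row or column. Mironov and Prokhorenkova [10] combined continuity and monotonicity for graph homophily, after excluding matrices with a single non-zero entry. Pohle et al. [12] assume non-degenerate marginal probabilities. We know of no earlier lower bound on the loss of monotonicity when nothing is excluded.

A short argument shows that, with a continuous denominator, the open problem has a negative answer. Our main subject is how much can be saved. We measure the loss of monotonicity by a *defect*, which is at least $1/2$ for both everywhere defined candidates of [7]. For normalizations that have a continuous positive denominator, depend only on proportions and equal 1 at the table $(1,0,0,1)$, we prove that:

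- for $0<\delta\le1/4$, defect at most $\delta$ forces the denominator, evaluated on proportions, to be at most $e^{1-1/\delta}/(2\delta)$ somewhere, and we give the exact optimum and a measure attaining it;
- every rational formula of degree at most $k$ with a nowhere null denominator has defect greater than $1/(4\lfloor k/2\rfloor)$;
- explicit measures with all the symmetry properties of [7] come arbitrarily close to this bound, for every $k\ge2$.

Section 2 fixes the notation. Section 3 answers the open problem and introduces the defect. Section 4 presents the lower bounds and the matching measures, and Section 5 compares selected measures. Conclusions follow. The proofs are collected in the Appendix.

## 2. Preliminaries about tables, normalizations and properties

A rule $E\to H$ is described by the contingency table $x=(a,b,c,d)$ shown in Table 1.

Table 1. Numbers of objects for the rule $E\to H$

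| | $H$ | $\neg H$ |
|---|---|---|
| $E$ | $a$ | $c$ |
| $\neg E$ | $b$ | $d$ |

The *whole domain* is $\Omega=[0,\infty)^4\setminus\{0\}$. A *one-cell table* has exactly one non-zero entry. We write

$$n=a+b+c+d,\qquad \Delta=ad-bc,\qquad \sigma=ab+ac+ad+bc+bd+cd .$$

A confirmation measure is a function with the same sign as $\Delta$. It has *property M* if it is non-decreasing in $a$ and $d$ and non-increasing in $b$ and $c$. It depends only on proportions if it is homogeneous of degree 0.

**Definition 1.** A *normalization* is a measure $f=\Delta/G$, where $G$ is continuous and positive on $\Omega$, homogeneous of degree 2, and $G(1,0,0,1)=1$. Its *floor* is

$$\mu(f)=\min_\Omega G/n^2>0 .$$

A measure has *degree at most $k$* if it equals $A/B$, where $A$ and $B$ are real homogeneous polynomials of a common degree at most $k$, and $B$ has no zero in $\Omega$.

The condition $G(1,0,0,1)=1$ fixes the unit. It gives value 1 to the tables with $b=c=0$ and $a=d$, where [7, Section 4] places the maximum of such measures.

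The seven symmetry properties in [7] concern negation and inversion of $E$ and $H$. These operations permute the cells and change $\Delta$ by the sign that the property demands. Hence $\Delta/G$ has all seven whenever $G$ is a symmetric function of the cells.

## 3. Monotonicity M in the whole domain

### 3.1. Tables at which the denominator must vanish

Consider the two everywhere defined candidates of [7]:

$$f_{Michael}=\frac{4\Delta}{(a+d)^2+(b+c)^2},\qquad 4C=\frac{4\Delta}{n^2}.$$

Both equal 1 at $(50,0,0,50)$. After 100 further positive examples, both have fallen to $0.75$. The next statement shows that no other choice of a continuous denominator removes the effect.

**Proposition 1.**

1) Let $G$ be continuous, non-negative, homogeneous of degree 2, and positive at $(1,0,0,1)$ and $(0,1,1,0)$. If $\Delta/G$ has property M on the set where $G>0$, then $G$ vanishes at every one-cell table. In particular, no normalization has property M.
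2) The denominator of $W=\Delta/\sigma$ vanishes only at one-cell tables. With value 0 assigned there, $W$ has property M on $\Omega$.
3) The non-homogeneous measure $\Delta/(1+\sigma)$ has property M on $\Omega$. ♦

The measure $W$ is the $2\times2$ case of Wilson's coefficient $e$ [13]. Parts 2 and 3 show that neither continuity nor homogeneity can be omitted from the negative answer.

### 3.2. Defect of monotonicity

By a *wrong change* of a measure we mean a decrease when $a$ or $d$ grows, or an increase when $b$ or $c$ grows.

**Definition 2.** The *defect* $\delta(f)$ is the least $\delta\in[0,\infty]$ such that, for every integer table with $n\ge1$ objects, adding one object causes a wrong change of at most $\delta/n$.

The factor $1/n$ is the scale on which one object changes the proportions.

**Lemma 1.** Let $f$ be continuous on $\Omega$ and homogeneous of degree 0, and let $0\le\delta<\infty$. Then $\delta(f)\le\delta$ if and only if increasing one cell of any table in $\Omega$, so that its size grows from $n$ to $n'$, causes a wrong change of at most $\delta\ln(n'/n)$. ♦

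Thus defect 0 means property M. If $f$ is piecewise continuously differentiable in each cell, then $\delta(f)\le\delta$ amounts to

$$n\,\partial_af\ge-\delta,\quad n\,\partial_df\ge-\delta,\quad n\,\partial_bf\le\delta,\quad n\,\partial_cf\le\delta. \tag{1}$$

## 4. Limits to approximate monotonicity

### 4.1. Distance of the denominator from zero

The open problem asks for a positive floor together with zero defect. For $0<\delta\le1/4$, the following theorem gives the exact trade-off between these quantities.

**Theorem 1.** Let $0<\delta\le1/4$. The largest floor of a normalization with defect at most $\delta$ is

$$\mu^*(\delta)=\min\left\{\frac{p(1-p)}{1+\delta\ln 2p}\ :\ 0<p\le\tfrac12,\ \ 1+\delta\ln 2p>0\right\}.$$

It is attained by a measure with values in $[-1,1]$ that has all seven symmetry properties. Moreover,

$$\frac34\cdot\frac{e^{1-1/\delta}}{2\delta}\le\mu^*(\delta)\le\frac{e^{1-1/\delta}}{2\delta},$$

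and the ratio of $\mu^*(\delta)$ to the upper bound tends to 1 as $\delta\to0$. ♦

### 4.2. Degree of the formula

Many measures in use are quotients of polynomials of small degree. Our main result says how nearly monotonic such a formula can be, however small its floor.

**Theorem 2.** Let $k\ge2$. Every normalization $f$ of degree at most $k$ satisfies

$$\delta(f)>\frac1{4\lfloor k/2\rfloor}. \qquad ♦$$

To approach this bound, we average several regularized versions of $W$. Each has its wrong changes concentrated at a different distance from the one-cell tables.

**Theorem 3.** For an integer $m\ge1$ and $0<\eta<1$, the measure

$$f_{m,\eta}=\frac1m\sum_{j=1}^m\frac{(1+4\eta^j)(ad-bc)}{\sigma+\eta^jn^2}$$

is a normalization of degree at most $2m$, and

$$\delta(f_{m,\eta})\le\frac{1+4\eta}{m}\left(\frac14+(m-1)\sqrt\eta\right).$$

It has all seven symmetry properties. Its maximum 1 is attained exactly when $b=c=0$ and $a=d$. Its minimum $-1$ is attained exactly when $a=d=0$ and $b=c$. ♦

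Letting $\eta\to0$ and comparing the two theorems gives the following.

**Corollary 1.** For $k\ge2$, the infimum of the defect over normalizations of degree at most $k$ is $1/(4\lfloor k/2\rfloor)$, and it is not attained. For $\delta>0$, the least degree of a normalization with defect at most $\delta$ is $2\lfloor1/(4\delta)\rfloor+2$. ♦

### 4.3. The underlying inequality for rational functions

The difficulty in Theorem 2 is that a formula may have complex or multiple poles, and terms that cancel. We must show that none of this improves on plain averaging.

Let $r=A/B$ be a real rational function of one variable, in lowest terms, of degree $k=\max(\deg A,\deg B)$. Its Bézout matrix $(\beta_{ij})$ is defined by

$$\frac{A(s)B(t)-A(t)B(s)}{s-t}=\sum_{i,j=0}^{k-1}\beta_{ij}s^it^j .$$

This matrix is symmetric, and a classical theorem says that it is non-singular because $A$ and $B$ are coprime (see [8]). Let $\kappa_+(r)$ and $\kappa_-(r)$ count its positive and negative eigenvalues. Thus $\kappa_+(r)+\kappa_-(r)=k$.

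**Theorem 4.** Let $r$ be a real rational function of degree $k$ with no pole in $[0,\infty]$. Then

$$r(\infty)-r(0)\ \le\ 4\,\kappa_+(r)\,\sup_{t>0}t\,r'(t)\ \le\ 4k\,\sup_{t>0}t\,r'(t).$$

For every $k\ge1$, the factor $4k$ is the best possible. ♦

On the tables with $b=c=0$, a normalization rises from 0 to 1 and returns to 0. Theorem 4 charges the rise to $\kappa_+$ and the fall to $\kappa_-$. This is the source of $\lfloor k/2\rfloor$ in Theorem 2.

The closest results known to us are Peller's inequalities, which bound a Besov norm of a rational function by its degree and its BMO norm (see [2], [11]). They give estimates of order $k$, and the first step of our proof uses the same comparison of trace and rank. We have not found the sharp inequality in the literature. Bondarenko and Viazovska [3] studied the opposite problem of bounding the derivative of a monotone rational function from above; their examples also use separated scales.

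Theorem 4 also shows that the order $1/k$ does not depend on the table at which the unit is fixed.

**Corollary 2.** Every confirmation measure $f$ of degree at most $k$ satisfies $\max_\Omega|f|\le4k\,\delta(f)$. ♦

## 5. Selected normalizations

On the tables $(p,0,0,1-p)$, both $f_{Michael}$ and $4C$ satisfy $n\,\partial_af=4(1-p)(1-2p)$. This equals $-1/2$ at $p=3/4$, so their defects are at least $1/2$. Table 2 compares them with the quadratic measure of Theorem 3.

Table 2. Normalizations of degree 2

| Measure | Floor | Defect |
|---|---|---|
| $f_{Michael}$ | $1/8$ | at least $1/2$ |
| $4C$ | $1/4$ | at least $1/2$ |
| $f_{1,\eta}$ | $\eta/(1+4\eta)$ | in $(1/4,\ 1/4+\eta]$ |

Table 3 shows the cost of further improvement. Its two columns of results concern separate optimization problems, and we do not claim that one measure is optimal for both.

Table 3. Cost of a prescribed defect

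| Defect at most | Least degree | Floor at most |
|---|---|---|
| 0.25 | 4 | $0.1$ |
| 0.10 | 6 | $6.2\cdot10^{-4}$ |
| 0.05 | 12 | $5.7\cdot10^{-8}$ |
| 0.01 | 52 | $5.1\cdot10^{-42}$ |

## 6. Conclusions

A normalization of $ad-bc$ that depends only on proportions and has a continuous, nowhere null denominator cannot have property M. It can approximate the property, and we have determined the exact cost in two respects. A small defect $\delta$ requires a rational formula to have degree about $1/(2\delta)$, and it requires any continuous denominator to come exponentially close to zero.

For rule evaluation, this supports the convention proposed in [7] of assigning the neutral value to tables at which a formula is undefined. With that convention, $W$ is exactly monotonic, and it is discontinuous only at one-cell tables. If continuity in the whole domain is required, the measures $f_{m,\eta}$ come arbitrarily close to the best defect that their degree allows.

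## Appendix

We begin with three observations used repeatedly.

First, if $G$ is symmetric in the cells, wrong changes of $\Delta/G$ need only be checked for $a$. Exchanging rows, columns or both moves any cell to the position of $a$, and changes the sign of $\Delta$ exactly when that cell is $b$ or $c$.

Second, if $y$ is any one of the cells, then

$$y(n-y)\le\sigma\le n(n-y). \tag{2}$$

Indeed, $\sigma-y(n-y)$ is the sum of the pairwise products of the other three cells, and so lies between 0 and $(n-y)^2$.

Third, $\partial_a\sigma=n-a$, and wherever $\sigma>0$,

$$|W|\le1,\qquad \partial_aW=\frac{d(bc+bd+cd)+bc(b+c+d)}{\sigma^2}\ge0. \tag{3}$$

### Proof of Proposition 1

1) Suppose $G(0,0,0,1)>0$. For large $t$, the value of $\Delta/G$ at $(1,0,0,t)$ is defined and equals $1/(t\,G(1/t,0,0,1))$, which tends to 0. By M, it is at least the positive value at $(1,0,0,1)$, a contradiction. The other three cells are treated in the same way, starting from $(0,1,1,0)$ for $b$ and $c$.

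2) Clearly $\sigma=0$ exactly at one-cell tables. By (3), it remains to increase $a$ starting from such a table. The value passes from 0 to 1 if the occupied cell is $d$, and stays 0 otherwise.

3) The derivative in $a$ has denominator $(1+\sigma)^2$. Its numerator is the one in (3) plus $d$. ∎

### Proof of Lemma 1

The logarithmic bound implies $\delta(f)\le\delta$, because $\ln(1+1/n)\le1/n$.

Conversely, let $\delta(f)\le\delta$, and suppose first that both tables are rational. Multiply them by an integer $N$ that clears the denominators, and add the objects one at a time. The wrong change is at most $\delta\sum_{j=Nn}^{Nn'-1}1/j$, which tends to $\delta\ln(n'/n)$ as $N\to\infty$. Continuity extends the bound to real tables. ∎

### Proof of Theorem 1

Put $\ell(p)=1+\delta\ln2p$ and $\mu^*=\mu^*(\delta)$.

*Upper bound.* Let $\delta(f)\le\delta$ and $0<p\le1/2$. The table $(p,0,0,1-p)$ arises from $(p,0,0,p)$ by increasing $d$. By Lemma 1,

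$$\frac{p(1-p)}{\mu(f)}\ge f(p,0,0,1-p)\ge\ell(p).$$

Hence $\mu(f)\le\mu^*$.

*Size of $\mu^*$.* The quotient $p(1-p)/\ell(p)$ tends to infinity as $\ell(p)\downarrow0$, so it has a minimizer $p^*$. It is at least $3/16$ on $[1/4,1/2]$. At $p=1/16$ it is below $1/8$, since $\ell(1/16)>0.48$. Thus $p^*<1/4$ and $\mu^*<1/8$.

The minimum of $p/\ell(p)$ occurs at $\ell(p)=\delta$ and equals $e^{1-1/\delta}/(2\delta)$. So $\mu^*$ lies between this number and its product with $1-p^*$. Finally, $p^*(1-p^*)\le\mu^*\to0$ as $\delta\to0$, and therefore $p^*\to0$.

*Construction.* Define

$$\rho(p)=\begin{cases}p(1-p)/\mu^*&\text{if }0\le p\le p^*,\\ \ell(p)&\text{if }p^*\le p\le1/2,\\ 1&\text{if }1/2\le p\le1.\end{cases}$$

The first two pieces are tangent at $p^*$, because $p^*$ is an interior minimizer. Hence $\rho$ is concave and non-decreasing, with $\rho(0)=0$. On $[0,p^*]$, the function $p\rho'(p)=p(1-2p)/\mu^*$ increases to $\delta$. Consequently, wherever $\rho'$ exists,

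$$0\le p\rho'(p)\le\min\{\delta,\rho(p)\}. \tag{4}$$

Also, $\rho(p)\le p(1-p)/\mu^*$ on $[0,1/2]$.

For a table with largest cell $v$, put $p=1-v/n$ and $G=\sigma/\rho(p)$. For $0<p\le p^*$ we have $G=\mu^*n^2\sigma/(v(n-v))$. By (2), $G$ extends continuously to one-cell tables with value $\mu^*n^2$. Thus $f=\Delta/G$ is a normalization with a symmetric denominator. Outside one-cell tables it equals $W\rho(p)$, so $|f|\le1$.

If $p\le1/2$, then (2) gives $\sigma\ge n^2p(1-p)$, and so $G\ge\mu^*n^2$. If $p\ge1/2$, then

$$G=\sigma\ge(n^2-nv)/2\ge n^2/4.$$

The floor is therefore at least $\mu^*$.

To bound the defect, fix $b,c,d$, not all zero; otherwise $f=0$ for all $a$. Then $f$ is continuous in $a\ge0$, and continuously differentiable except at finitely many points. There are three cases.

- If $a>\max(b,c,d)$, then $n\,\partial_ap=-p$. By (3) and (4), $n\,\partial_af\ge-Wp\rho'(p)\ge-\delta$.
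- If $a<\max(b,c,d)$ and $\Delta\ge0$, then $\partial_ap>0$, and so $\partial_af\ge0$.
- If $a<\max(b,c,d)$ and $\Delta<0$, then (4), (2) and $v\le n-a$ give
$$\partial_a\ln\rho(p)\le\partial_a\ln p=\frac{v}{n(n-v)}\le\frac{n-a}{\sigma}=\partial_a\ln\sigma .$$
So $\partial_aG\ge0$, and $\partial_af=(dG-\Delta\,\partial_aG)/G^2\ge0$.

Hence $\delta(f)\le\delta$. ∎

### Proof of Theorem 3

Let $F_\varepsilon=(1+4\varepsilon)\Delta/(\sigma+\varepsilon n^2)$. We have $f_{m,\eta}=\Delta/G$, where $G$ is the harmonic mean of the forms $(\sigma+\varepsilon n^2)/(1+4\varepsilon)$ for $\varepsilon=\eta,\dots,\eta^m$. These forms are symmetric, positive on $\Omega$, and equal to 1 at $(1,0,0,1)$. So $f_{m,\eta}$ is a normalization of degree at most $2m$ with all seven symmetries.

Next,

$$(1+4\varepsilon)\Delta\le ad+4\varepsilon ad\le\sigma+\varepsilon n^2,$$

with equality throughout exactly when $b=c=0$ and $a=d$. This proves the claim about the maximum. The claim about the minimum follows by symmetry.

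If $\Delta\le0$, the quotient rule gives $\partial_aF_\varepsilon\ge0$. If $\Delta>0$, put $s=\sigma/n^2$, so that $F_\varepsilon=(1+4\varepsilon)Ws/(s+\varepsilon)$ with $0<W\le1$. By (2),

$$n\,\partial_as=\frac{n-a}{n}-2s\ge-s .$$

Together with (3), this gives

$$n\,\partial_aF_\varepsilon\ge-(1+4\varepsilon)\frac{\varepsilon s}{(s+\varepsilon)^2}.$$

The last fraction is at most $\min\{1/4,\ s/\varepsilon,\ \varepsilon/s\}$. At most one $j$ satisfies $\sqrt\eta<s/\eta^j<1/\sqrt\eta$. Therefore

$$\sum_{j=1}^m\frac{\eta^js}{(s+\eta^j)^2}\le\frac14+(m-1)\sqrt\eta\qquad\text{for all }s>0. \tag{5}$$

Averaging over $j$ and using (1) completes the proof. ∎

### Proof of Theorem 4

Write $L_r(s,t)=(r(s)-r(t))/(s-t)$, with $L_r(t,t)=r'(t)$. We need the following standard facts.

**Lemma 2.** Let $r=A/B$ be a real rational function of degree $k$, in lowest terms.

1) For $N\ge k$ distinct real points $t_i$ that are not poles, the matrix $(L_r(t_i,t_j))$ has exactly $\kappa_+(r)$ positive and $\kappa_-(r)$ negative eigenvalues.
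2) Substituting a real Möbius map for the variable preserves $\kappa_+$ and $\kappa_-$ if the map is increasing, and exchanges them if it is decreasing.
3) Small changes of $A$ and $B$ within the polynomials of degree at most $k$ preserve the degree and $\kappa_\pm$. ♦

*Proof.* The matrix in 1) equals $V\beta V^T$, where $V_{il}=t_i^l/B(t_i)$, $0\le l<k$, has rank $k$. Sylvester's law of inertia gives 1).

For $\varphi(t)=(\alpha_1t+\alpha_0)/(\gamma_1t+\gamma_0)$ we have

$$L_{r\circ\varphi}(s,t)=L_r(\varphi(s),\varphi(t))\,\frac{\alpha_1\gamma_0-\alpha_0\gamma_1}{(\gamma_1s+\gamma_0)(\gamma_1t+\gamma_0)},$$

so 1) implies 2). Part 3) holds because coprimality and the degree $k$ persist, and the non-singular matrix $\beta$ depends continuously on the coefficients. ∎

For the sharpness claim in Theorem 4, take $r(t)=\sum_{j=1}^kt/(t+\eta^j)$. Then $r(\infty)-r(0)=k$, while (5) gives $tr'(t)\le1/4+(k-1)\sqrt\eta$. Let $\eta\to0$.

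We turn to the inequality. Call a real rational function *admissible* if it has no pole in $[0,\infty]$ and $tr'(t)\le1$ for all $t>0$. Put

$$T(r)=r(\infty)-r(0),\qquad \Phi(r)=T(r)-4\kappa_+(r).$$

The supremum in the theorem is non-negative, since $tr'(t)\to0$ as $t\to0$. If it is zero, then $r$ is non-increasing and the inequality holds. By scaling, it is thus enough to prove that $\Phi(r)\le0$ for every admissible $r$.

We use induction on the degree. In degree at most 1, we have $r(t)=r(0)+\gamma t/(t+s)$ with $s>0$, and $T(r)=\gamma$. If $\gamma>0$, then $\kappa_+(r)=1$ and $\max tr'(t)=\gamma/4$. So $\Phi(r)\le0$ in all cases.

Let $k\ge2$, and assume the claim for smaller degrees. Let $S$ be the supremum of $\Phi$ over admissible functions of degree at most $k$. Suppose, for a contradiction, that $S>0$. Steps 1 and 2 show that $S$ is attained, by a splitting argument in the manner of concentration-compactness [9]. Steps 3 and 4 show that no maximizer can exist.

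**Step 1: a uniform bound.** Let $r$ be admissible and non-constant, of degree at most $k$. Put $K_r(s,t)=\sqrt{st}\,L_r(s,t)$ for $s,t>0$. Suppose that $r(e^u)$ is non-decreasing on a compact interval $I$. For $u,v\in I$,

$$0\le K_r(e^u,e^v)=\frac{r(e^u)-r(e^v)}{2\sinh((u-v)/2)}\le\frac{u-v}{2\sinh((u-v)/2)} .$$

The integral of the last expression over $v\in\mathbb R$ is $\pi^2$. By Schur's test, the symmetric integral operator on $L^2(I)$ with kernel $K_r(e^u,e^v)$ has norm at most $\pi^2$. By the Bézout representation, its rank is at most $k$. Its trace is $\int_Ie^ur'(e^u)\,du$, the increase of $r(e^u)$ over $I$. This increase is therefore at most $\pi^2k$.

The function $r$ has at most $2k$ intervals of monotonicity, so its total increase on $(0,\infty)$ is at most $C_k=2\pi^2k^2$. If $\Phi(r)>0$, then $T(r)>0$, and the total decrease is also at most $C_k$. Hence $S\le C_k$, and every such $r$ satisfies $|r-r(0)|\le C_k$ on $[0,\infty]$.

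**Step 2: the supremum is attained.** Take admissible $r_\nu$ of degree at most $k$ with $r_\nu(0)=0$ and $0<\Phi(r_\nu)\to S$. By induction, each has degree exactly $k$. We pass to subsequences freely, and assume that $\kappa_+(r_\nu)=\kappa$ is constant.

Each $r_\nu$ has $k$ poles, counted with multiplicity, all finite and non-zero. Group them according to whether the ratios of their moduli stay bounded away from 0 and $\infty$. This gives positive scales $\lambda_{\nu,1},\dots,\lambda_{\nu,J}$ with $\lambda_{\nu,j+1}/\lambda_{\nu,j}\to\infty$. Each pole, divided by the scale of its group, has a finite non-zero limit.

Fix $j$. Write $r_\nu(\lambda_{\nu,j}t)=A_\nu(t)/B_\nu(t)$, with degrees at most $k$ and a joint coefficient vector of length 1. Let $(A_\nu,B_\nu)\to(A^{(j)},B^{(j)})$. Step 1 gives $|A^{(j)}|\le C_k|B^{(j)}|$ on $(0,\infty)$, so $B^{(j)}\not\equiv0$. Therefore

$$r_\nu(\lambda_{\nu,j}t)\to q_j(t):=A^{(j)}(t)/B^{(j)}(t)$$

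locally uniformly, with derivatives, in the complex plane outside the zeros of $B^{(j)}$. The function $q_j$ is bounded on $(0,\infty)$, so it has no pole in $[0,\infty]$. It inherits the bound on the derivative, and is thus admissible.

We claim that

$$\sum_jT(q_j)=\lim_\nu T(r_\nu)=S+4\kappa. \tag{6}$$

Choose $R$ so that the annulus $1/R<|z|<R$ contains all the above limits of rescaled poles, and all non-zero zeros of the $B^{(j)}$. For large $\nu$, the function $r_\nu$ has no pole in

$$R\lambda_{\nu,j}\le|z|\le\lambda_{\nu,j+1}/R.$$

Its mean values on the two boundary circles are therefore equal. They converge to the mean of $q_j$ on $|z|=R$ and the mean of $q_{j+1}$ on $|z|=1/R$. These means are $q_j(\infty)$ and $q_{j+1}(0)$, which must then coincide. The same argument for the discs around 0 and $\infty$ gives $r_\nu(0)\to q_1(0)$ and $r_\nu(\infty)\to q_J(\infty)$. Summation yields (6).

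Next, for each $j$ choose $k$ distinct positive points $t_{j,i}$ that are not zeros of $B^{(j)}$. Consider the matrix of $K_{r_\nu}$ at all the points $\lambda_{\nu,j}t_{j,i}$. Its diagonal blocks converge to the matrices of $K_{q_j}$ at the points $t_{j,i}$. Its other entries tend to 0, because

$$|K_{r_\nu}(s,t)|\le2C_k\sqrt{st}/|s-t|.$$

The matrices of $K$ and $L$ are congruent, and the number of positive or negative eigenvalues cannot increase in a limit. Lemma 2 gives

$$\sum_j\kappa_+(q_j)\le\kappa,\qquad\sum_j\kappa_-(q_j)\le k-\kappa .$$

Thus $\sum_j\deg q_j\le k$, and (6) gives $\sum_j\Phi(q_j)\ge S>0$. By induction, some $q_j$ has degree $k$. The others are then constant, so this $q_j$ attains $S$.

**Step 3: equations for a maximizer.** Let $r=A/B$ attain $S$, where $A$ and $B$ are coprime, $B$ is monic of degree $k$, and $\deg A\le k$. Then

$$1-tr'(t)=N(t)/B(t)^2,$$

where $N$ is monic of degree $2k$ and non-negative on $(0,\infty)$. Let $t_1<\dots<t_m$ be its positive zeros, and put $P(t)=\prod_i(t-t_i)$. These zeros have even multiplicity. Hence $P^2$ divides $N$, and $m\le k$.

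Let $\mathcal H$ be the space of functions $Y/B^2$, where $Y$ is a real polynomial of degree at most $2k$. It contains $r$. The map $(A_1,B_1)\mapsto A_1B-AB_1$, on pairs with $\deg A_1\le k$ and $\deg B_1<k$, is injective by coprimality. By counting dimensions, it reaches every such $Y$. So every $h\in\mathcal H$ is the derivative at $\varepsilon=0$ of a family

$$r_\varepsilon=(A+\varepsilon A_1)/(B+\varepsilon B_1).$$

For small $\varepsilon$, the function $r_\varepsilon$ has no pole in $[0,\infty]$, and $\kappa_+(r_\varepsilon)=\kappa_+(r)$. Moreover,

$$T(r_\varepsilon)=T(r)+\varepsilon T(h)+O(\varepsilon^2),\qquad tr_\varepsilon'=tr'+\varepsilon\,th'+O(\varepsilon^2).$$

The second expansion is uniform on $[0,\infty]$, as one sees by using $1/t$ as the coordinate near infinity.

Suppose that $h'(t_i)<0$ for all $i$. Near the $t_i$, the function $th'$ is bounded above by a negative constant. Elsewhere, $tr'$ is bounded above by a constant less than 1, because it vanishes at 0 and $\infty$. So $r_\varepsilon$ is admissible for small $\varepsilon>0$, and maximality gives $T(h)\le0$.

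If instead $h'(t_i)=0$ for all $i$, apply this conclusion to $\pm h-\tau r$ and let $\tau\downarrow0$. We obtain $T(h)=0$. By linear algebra, there are real numbers $w_i$ such that

$$T(h)=\sum_{i=1}^mw_it_ih'(t_i)\qquad\text{for all }h\in\mathcal H. \tag{7}$$

The identity extends to complex $Y$ by linearity.

Let $z$ be a zero of $B$ of multiplicity $l$. Apply (7) to the derivatives in $\zeta$, of orders $0,\dots,2l-1$, of $h(t)=1/(\zeta-t)$ at $\zeta=z$. It follows that

$$\Gamma(\zeta)=\frac1\zeta+\sum_{i=1}^m\frac{w_it_i}{(\zeta-t_i)^2}$$

vanishes at $z$ to order at least $2l$. Thus $B^2$ divides $\zeta\,\Gamma(\zeta)P(\zeta)^2$, which is a monic polynomial of degree $2m\le2k$. Consequently $m=k$, this polynomial equals $B^2$, and $N=P^2$. We have proved

$$\frac{P(t)^2}{B(t)^2}=1-tr'(t),\qquad \frac{B(t)^2}{P(t)^2}=1+\sum_{i=1}^k\frac{w_it_it}{(t-t_i)^2}. \tag{8}$$

The polynomials $P$ and $B$ have no common zero. At $z$, the two sides of the first identity have poles of orders $2l$ and $l+1$. Hence $l=1$, and all zeros of $B$ are simple.

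**Step 4: the equations have no solution for $k\ge2$.** Put $\psi(u)=B(e^u)/P(e^u)$ for complex $u$. By (8),

$$\psi^{-2}=\frac{d}{du}\bigl(u-r(e^u)\bigr),\qquad \psi^2=\frac{d}{du}\Bigl(u-\sum_i\frac{w_it_i}{e^u-t_i}\Bigr).$$

So all residues of $\psi^2$ and $\psi^{-2}$ vanish. This is a hyperbolic form of the condition of Burchnall and Chaundy [4]. The calculation below derives from it one of the locus equations of Airault, McKean and Moser [1].

All zeros and poles of $\psi$ are simple. Let $\xi$ denote the displacement of $u$ from such a point. At a zero, the residue condition gives $\psi=\alpha\xi+O(\xi^3)$ with $\alpha\ne0$. So $\psi''/\psi$ is regular there. At a pole, it gives

$$\psi=\alpha\bigl(\xi^{-1}+c_1\xi+c_2\xi^2+O(\xi^3)\bigr),$$

and therefore

$$\frac{\psi''}{\psi}=\frac{2\xi^{-2}+2c_2\xi+O(\xi^2)}{1+c_1\xi^2+c_2\xi^3+O(\xi^4)}=\frac2{\xi^2}-2c_1+O(\xi^2). \tag{9}$$

As a function of $t=e^u$, the quotient $\psi''/\psi$ is rational. It vanishes at $t=0$ and $t=\infty$, where $B/P$ is regular and non-zero. Put $u_i=\ln t_i$. The function

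$$\frac{2t_it}{(t-t_i)^2}=\frac1{2\sinh^2((u-u_i)/2)}$$

also vanishes at 0 and $\infty$, and has the same principal part as (9) at $u_i$. By Liouville's theorem,

$$\frac{\psi''(u)}{\psi(u)}=\sum_{i=1}^k\frac1{2\sinh^2((u-u_i)/2)} .$$

Expand both sides at the largest point $u_k$. By (9), the coefficient of $u-u_k$ on the left is zero. On the right, the term $i=k$ is even in $u-u_k$. Hence

$$0=-\sum_{i<k}\frac{\cosh((u_k-u_i)/2)}{2\sinh^3((u_k-u_i)/2)} .$$

For $k\ge2$ the right-hand side is strictly negative. This contradiction shows that $S\le0$ and completes the induction. ∎

### Proof of Theorem 2

Put $\delta=\delta(f)$, which we may assume finite, and let $q(p)=f(p,0,0,1-p)$. This is a rational function of degree at most $k$ with no pole in $[0,1]$. It satisfies $q(0)=q(1)=0$ and $q(1/2)=1$. Since $f(a,0,0,d)=q(a/(a+d))$, condition (1) gives

$$pq'(p)\le\delta,\qquad-(1-p)q'(p)\le\delta .$$

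Let $\varphi(t)=t/(2+2t)$, and put $r_1(t)=q(\varphi(t))$ and $r_2(t)=q(1-\varphi(t))$. Neither has a pole in $[0,\infty]$, and $r_i(\infty)-r_i(0)=1$. Because $t\varphi'(t)=\varphi(t)/(1+t)$,

$$tr_i'(t)\le\frac{\delta}{1+t}\qquad(i=1,2).$$

The function $tr_i'(t)$ is positive somewhere and vanishes at 0 and $\infty$. Its supremum is thus attained at some $t>0$, and is strictly less than $\delta$.

By Lemma 2, $\kappa_+(r_1)=\kappa_+(q)$ and $\kappa_+(r_2)=\kappa_-(q)$. Theorem 4 now yields

$$1<4\delta\,\kappa_+(q),\qquad1<4\delta\,\kappa_-(q).$$

Since $\kappa_+(q)+\kappa_-(q)\le k$, one of these two integers is at most $\lfloor k/2\rfloor$. ∎

### Proof of Corollary 2

Take a table $x=(a,b,c,d)$ with $n=1$, and put $r(t)=-f(a+t,b,c,d)$. This function has degree at most $k$ and no pole in $[0,\infty]$. We have $r(\infty)=-f(1,0,0,0)=0$, and (1) gives $tr'(t)\le\delta(f)$. Theorem 4 yields $f(x)\le4k\,\delta(f)$. The choice $r(t)=f(a,b+t,c,d)$ gives the same bound for $-f(x)$. ∎
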